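# Fidelity Susceptibility at the Spectral Edge of Gaussian Ensembles for Every Dyson Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain the distribution of the fidelity susceptibility $g$ at the spectral edge of the $D$-dimensional Gaussian ensembles, for every Dyson index $\beta>0$ and every fixed energy in the Airy window. The perturbation is an independent Gaussian matrix, or its gamma-weighted analogue for non-classical $\beta$. Previous work gave the leading large-$D$ form for $\beta=1,2$. With $N=D+\frac12-\frac1\beta$, we prove that the density of $x=(g+\frac12)/N^{1/3}$ has an asymptotic expansion to all orders in $N^{-2/3}$, with remainders bounded in $L^1$. The first correction is explicit and nonzero, and $\frac12$ is the only constant shift of $g$ that avoids an error of order $N^{-1/3}$. For integer $\beta$ the limit is an elementary factor times a polynomial of degree $3\beta$ in $1/x$. In the symplectic class we express it through Airy functions. The joint law of the ground-state energy and susceptibility also has an expansion to all orders.

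## I. Introduction

The fidelity susceptibility (FS) measures how quickly an eigenstate turns when its Hamiltonian is perturbed. For Gaussian random matrices of dimension $D$ it is of order $D$ in the bulk of the spectrum [2,3], but only of order $D^{1/3}$ at the edge [4]. How does its edge distribution depend on symmetry, on energy, and on $D$?

The closest earlier work is that of Telles de Miranda and Micklitz [1]. Adapting the determinant method of Sierant *et al.* [2], they found the leading large-$D$ edge distribution for the orthogonal ensemble (GOE) and rederived the unitary (GUE) result of Ref. [4]. They left the symplectic ensemble (GSE) open. The coefficients they give belong, as we will see, to one energy in the edge window. Their comparison with simulations required a fitted shift of $g$, whose value a leading-order calculation cannot predict.

We replace the expansion in determinant moments by an exact evolution equation in the energy. It is valid for all real $\beta>0$, and its generator is that of the stochastic Airy equation [6,7] plus a single term proportional to $N^{-2/3}$.

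Our main result, Theorem 1, gives the edge distribution for every $\beta>0$, with corrections to all orders, uniformly on compact sets of scaled energies. It yields both tails, a closed form for the GSE, the exact convergence rate, and the value $\frac12$ for the fitted shift. Theorem 2 treats the ground state.

Several ingredients have precedents. For the level density, the effective dimension $N$ is due to Forrester and Trinh for even $\beta$ [8], and expansions in $N^{-2/3}$ are known for $\beta=1,2,4$ [9,10]. Those results concern the levels alone. The finite-$D$ identity behind our evolution equation is of the quantum Painlevé IV type found in Refs. [11,12], and we prove the form needed here. The edge limit of the characteristic polynomial was constructed by Lambert and Paquette [13]. Fyodorov computed the related edge distribution of level curvatures for the GUE [14].

Section II defines the model. Section III derives an exact formula, states the theorems and evaluates the classical ensembles. Section IV treats finite-size effects, and Sec. V concludes. The asymptotic analysis is in the appendices.

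## II. Quantum geometric tensor

Let $H(\lambda)=H_0+\lambda V$, where $H_0$ and $V$ are independent with density proportional to $\exp(-\frac\beta4\mathrm{Tr}\,H^2)$. Their entries are real, complex or quaternionic for $\beta=1,2,4$, and Kramers doublets are counted once. With one parameter, the quantum geometric tensor of the $k$th level is the scalar

$$g_k=\sum_{m\ne k}\frac{\gamma_m}{(E_m-E_k)^2},\qquad \gamma_m=|\langle m|V|k\rangle|^2 .\tag{1}$$

The levels $E_1<\dots<E_D$ and the weights have joint density proportional to

$$\prod_{i<j}|E_i-E_j|^\beta\prod_i e^{-\beta E_i^2/4}\prod_{m\neq k}\gamma_m^{\beta/2-1}e^{-\beta\gamma_m/2}.\tag{2}$$

For general $\beta>0$, the sum (1) with the law (2) defines the model. Our energies are $\sqrt D$ times those of Ref. [1], which leaves $g$ unchanged.

We fix $\beta$, let $D\to\infty$, and use the edge variables

$$N=D+\frac12-\frac1\beta,\qquad \eta=N^{-2/3},\qquad s=N^{1/6}(E+2\sqrt N),\qquad x=\frac{g+\frac12}{N^{1/3}}.\tag{3}$$

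For $z\in\{0,1\}$, with $0^0=1$, put

$$\rho^z_D(s,x)=\mathbb E\sum_k z^{k-1}\delta(s-s_k)\,\delta(x-x_k).$$

Thus $\rho_D^0$ is the joint density for the ground state. The FS distribution at fixed energy, which is the object of Ref. [1], is

$$P_D(x|s)=\rho_D^1(s,x)\Big/\int\rho^1_D(s,x')\,dx'.$$

We abbreviate $\alpha=2\beta$, $\kappa=2/\beta$ and $n=D-2$. The letter $Z$ denotes an independent standard normal variable.

## III. Fidelity susceptibility for Gaussian β-ensembles

Take independent variables $a_i$, centered normal of variance $\kappa$, and $B_i$, gamma distributed with shape $\beta i/2$ and mean $i$. Let $J_i$ be the tridiagonal matrix with diagonal $a_i,\dots,a_1$ and off-diagonal $\sqrt{B_{i-1}},\dots,\sqrt{B_1}$. Dumitriu and Edelman [5] showed that its eigenvalues have the level law in (2) for dimension $i$. The squared first components of its eigenvectors are independent of the eigenvalues and are Dirichlet distributed with all parameters $\beta/2$.

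Let $\mathcal N_i$ count the eigenvalues of $J_i$ below $E$. The determinants $P_i=\det(J_i-E)$ obey

$$P_i=(a_i-E)P_{i-1}-Q_{i-1},\qquad Q_i=B_iP_{i-1},\qquad (P_0,Q_0)=(1,0).\tag{4}$$

Fix one level at $E$. The other $n+1$ levels $E'_m$ have the law of the spectrum of $J_{n+1}$, weighted by $|P_{n+1}|^\beta$. Substitute $\gamma_m=g\,r_m(E'_m-E)^2$ with $\sum r_m=1$; this is the general-$\beta$ version of the Gaussian integral used in Ref. [2]. It produces a second factor $|P_{n+1}|^\beta$ and the Dirichlet weight for the $r_m$. We may therefore identify $\sum r_m(E'_m-E)^2$ with $[(J_{n+1}-E)^2]_{11}$. Up to a constant independent of $E$, $g$ and $z$, the density $\rho_D^z$ equals

$$e^{-\beta E^2/4}\,g^{\beta(n+1)/2-1}\;\mathbb E\Big[z^{\mathcal N_{n+1}}|P_{n+1}|^{2\beta}e^{-\frac{\beta g}2\left((a_{n+1}-E)^2+B_n\right)}\Big].\tag{5}$$

Put $t=1/(1+2g)=\sqrt\eta/(2x)$, and absorb the last exponential into the laws of $a_{n+1}$ and $B_n$. This gives a factor $(1+g)^{-\beta n/2}t^{1/2}e^{-\beta(1-t)E^2/4}$. It divides $B_n$ by $1+g$, and it gives $a_{n+1}-E$ mean $-tE$ and variance $\kappa t$. In terms of the original $P_n$ and $Q_n$, the ratio $(1+g)P_{n+1}/P_n$ becomes

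$$-\frac{tE}2+\sqrt{\frac{1+t^2}{2\beta t}}\,Z-\Big(\frac{Q_n}{P_n}+\frac E2+\zeta\Big).$$

Here we have split off an independent centered normal variable $\zeta$ of variance $1/\beta$. The count $\mathcal N_{n+1}$ is $\mathcal N_n$ if this ratio is positive, and $\mathcal N_n+1$ otherwise. Define

$$v=(p,q)=e^{-E^2/4}\Big(P_n,\;N^{-1/6}\big[Q_n+(\tfrac E2+\zeta)P_n\big]\Big),\tag{6}$$

$$M_1^\eta(s,y)=C_D\,\mathbb E|yp-q|^{2\beta},\qquad M_0^\eta(s,y)=C_D\,\mathbb E\big[(yp-q)_+^{2\beta};\,\mathcal N_n=0\big].\tag{7}$$

The powers of $g$ and $1+g$ combine to $(g/(1+g))^{\beta N/2}\,[g(1+g)]^{-(3\beta+2)/4}$. Also $g/(1+g)=e^{-2\operatorname{artanh}t}$ and $E^2/4=N(1-\eta s/2)^2$. For a suitable constant $C_D>0$ we obtain the exact formula

$$\rho_D^z(s,x)=W_\eta(s,x)\;\mathbb E\,M_z^\eta(s,Y_\eta),\tag{8}$$

where $W_\eta=0$ for $t\geq1$, and otherwise

$$\begin{aligned}
W_\eta&=x^{-3(\beta+1)/2}(1-t^2)^{-(3\beta+2)/4}\exp\Big[-\beta N(\operatorname{artanh}t-t)-\frac{\beta s}{2x}+\frac{\eta\beta s^2}{8x}\Big],\\
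Y_\eta&=\frac{1-\eta s/2}{2x}+\sqrt{\frac x\beta+\frac{\eta}{4\beta x}}\;Z .
\end{aligned}\tag{9}$$

At fixed $s$ and $x$, only integer powers of $\eta$ occur in (9). The values at $\eta=0$ are

$$W_0=x^{-3(\beta+1)/2}\exp\Big[-\frac{\beta}{24x^3}-\frac{\beta s}{2x}\Big],\qquad Y_0=\frac1{2x}+\sqrt{\frac x\beta}\,Z.\tag{10}$$

The limit of (7) is governed by the stochastic Airy equation

$$dp=-q\,ds,\qquad dq=p\,\big(s\,ds+2\beta^{-1/2}d\mathcal W_s\big),\tag{11}$$

where $\mathcal W$ is Brownian motion. Let $\mathbb E_u$ refer to the solution started from $v_u=(1,-\sqrt{|u|})$ at time $u$. Appendix C provides positive normalizations $\mathcal C_z(u)$, independent of $s$ and $y$, for which the following limits exist:

$$\begin{aligned}
M_1(s,y)&=\lim_{u\to-\infty}\mathcal C_1(u)^{-1}\,\mathbb E_u|yp_s-q_s|^{2\beta},\\
M_0(s,y)&=\lim_{u\to-\infty}\mathcal C_0(u)^{-1}\,\mathbb E_u\big[(yp_s-q_s)_+^{2\beta};\ p>0\text{ on }[u,s]\big].
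\end{aligned}\tag{12}$$

**Theorem 1 (fixed energy).** *Let $\beta>0$, and let $\mathcal Z(s)$ normalize the probability density*

$$P(x|s)=\frac{x^{-3(\beta+1)/2}}{\mathcal Z(s)}\,e^{-\frac{\beta}{24x^3}-\frac{\beta s}{2x}}\;\mathbb E\,M_1\Big(s,\frac1{2x}+\sqrt{\frac x\beta}\,Z\Big).\tag{13}$$

*There are functions $P^{(i)}$, independent of $D$ and integrable in $x$, with $P^{(0)}=P$, such that for every integer $r\ge1$*

$$\int_0^\infty\Big|P_D(x|s)-\sum_{i=0}^{r-1}N^{-2i/3}P^{(i)}(x|s)\Big|\,dx=O(N^{-2r/3}),$$

*uniformly for $s$ in compact sets.*

**Theorem 2 (ground state).** *Let $\beta>0$. There are integrable functions $\rho^{(i)}$, independent of $D$, such that for every integer $r\geq1$*

$$\int_{\mathbb R}\int_0^\infty\Big|\rho_D^0(s,x)-\sum_{i=0}^{r-1}N^{-2i/3}\rho^{(i)}(s,x)\Big|\,dx\,ds=O(N^{-2r/3}).$$

*The leading term is the probability density proportional to $W_0(s,x)\,\mathbb E M_0(s,Y_0)$.*

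Both theorems are proved in Appendices A–D. The proof represents $M_1(s,y)$ as $\nu_s(|yp-q|^{2\beta})$, where $\nu_s$ is a nonzero positive measure with a smooth density on the directions $(p,q)$.

The tails follow from this representation. Put $\mu_0(s)=\nu_s(|p|^{2\beta})>0$. Then $M_1\le C(1+|y|)^{2\beta}$, and $M_1\sim\mu_0|y|^{2\beta}$ for large $|y|$. Dominated convergence in (13) gives, for every $\beta>0$ and fixed $s$,

$$P(x|s)\sim\frac{\mu_0(s)}{\mathcal Z(s)}\times\begin{cases}4^{-\beta}\,x^{-(7\beta+3)/2}\,e^{-\beta/(24x^3)-\beta s/(2x)},&x\to0,\\[1mm] (2/\beta)^\beta\,\pi^{-1/2}\,\Gamma(\beta+\tfrac12)\,x^{-(\beta+3)/2},&x\to\infty.\end{cases}\tag{14}$$

For integer $\beta$ the whole function can be evaluated.

**Proposition 3.** *If $\beta$ is a positive integer, then up to a constant independent of $s$ and $y$,*

$$M_1(s,y)=\int_{(-1+i\mathbb R)^{2\beta}}\ \prod_{j<l}|\tau_j-\tau_l|^{4/\beta}\prod_{j=1}^{2\beta}(y-\tau_j)\,e^{-\tau_j^3/3-s\tau_j}\,d\tau_j .\tag{15}$$

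*Hence $P(x|s)$ is $x^{-(\beta+3)/2}e^{-\beta/(24x^3)-\beta s/(2x)}$ times a polynomial of degree $3\beta$ in $1/x$.*

*Proof.* Put $\mu_k=\nu_s(p^{\alpha-k}q^k)$ for $0\le k\le\alpha$, so that $M_1=\sum_k\binom\alpha k(-1)^k\mu_ky^{\alpha-k}$. The family $\nu_s$ evolves by (11), as shown in Appendix C, so Itô's formula gives

$$\mu_k'=-(\alpha-k)\mu_{k+1}+ks\,\mu_{k-1}+\kappa k(k-1)\mu_{k-2}.\tag{16}$$

Thus $\mu_0$ determines all the $\mu_k$.

Write $[f]$ for the integral (15) with $\prod(y-\tau_j)$ replaced by $f$. Desrosiers and Liu [15, Theorem 1.1] proved that $e^{-\alpha E^2/4}\,\mathbb E P_n^\alpha$ at $|E|=2\sqrt n-sn^{-1/6}$, divided by a constant independent of $s$, converges to the generalized Airy integral $[1]$. By Appendix D the same quantity, suitably normalized, converges locally uniformly to $\mu_0$. So $\mu_0$ is a constant multiple of $[1]$.

It remains to check that $\tilde\mu_k=[\tau_1\cdots\tau_k]$ solves (16), for which we use Aomoto's argument [16]. Differentiation gives $\tilde\mu_k'=-(\alpha-k)\tilde\mu_{k+1}-k[\tau_1^2\tau_2\cdots\tau_k]$. Integration by parts in $\tau_1$ gives

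$$[(\tau_1^2+s)\tau_2\cdots\tau_k]=2\kappa\sum_{j>1}\Big[\frac{\tau_2\cdots\tau_k}{\tau_1-\tau_j}\Big]=-\kappa(k-1)\tilde\mu_{k-2},$$

where we symmetrized in $\tau_1$ and $\tau_j$. This proves (15). The average of this polynomial at $y=Y_0$ is a Laurent polynomial in $x$, whose extreme powers are fixed by (14). ∎

### A. GOE and GUE

Evaluate the Airy functions at $-s$, and put $K=\mathrm{Ai}'^2+s\,\mathrm{Ai}^2$. For $\beta=1$, expanding $(\tau_1-\tau_2)^4$ in (15) gives $\mu_0=2sK-\mathrm{Ai}\,\mathrm{Ai}'$ up to normalization. Then (16) gives $\mu_1=-\frac32K$ and $\mu_2=s\mu_0+\frac32\mathrm{Ai}^2$. Therefore

$$P(x|s)\propto e^{-\frac1{24x^3}-\frac s{2x}}\Big[\frac1{x^2}+\Big(s+\frac{3\,\mathrm{Ai}^2}{2\mu_0}\Big)\frac1{x^3}+\frac{3K}{2\mu_0}\frac1{x^4}+\frac1{4x^5}\Big].\tag{17}$$

At $s=0$ the coefficients are $1,\ 2.06,\ 1.09,\ 0.25$, which are those of Ref. [1].

For $\beta=2$, Heine's formula turns (15) into a $5\times5$ determinant. Its first four rows are $(\mathrm{Ai}^{(j+l)}(-s))_{l=0}^4$ for $j=0,\dots,3$, and its last row is $(y^l)_{l=0}^4$. At $s=0$, Eq. (13) then gives the coefficients $1,\ 7.12,\ 11.61,\ 8.72,\ 3.56,\ 0.79,\ \frac1{12}$, in agreement with Refs. [1,4].

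### B. GSE

For $\beta=4$, de Bruijn's formula [17] turns (15) into a bordered Pfaffian,

$$M_1(s,y)\propto\operatorname{Pf}\begin{pmatrix}(\omega_{jl})_{j,l=0}^8&\mathbf y\\-\mathbf y^{T}&0\end{pmatrix},\qquad \mathbf y=(1,y,\dots,y^8)^T,\tag{18}$$

$$\omega_{jl}=\frac1{4\pi i}\iint_{\operatorname{Im}\tau_1<\operatorname{Im}\tau_2}(\tau_1^j\tau_2^l-\tau_1^l\tau_2^j)\,e^{-(\tau_1^3+\tau_2^3)/3-s(\tau_1+\tau_2)}\,d\tau_1d\tau_2 .$$

In $\omega_{01}$, the integral over $\tau_2-\tau_1$ is elementary. The other entries follow by antisymmetry and by integrating the total derivative of $\tau^le^{-\tau^3/3-s\tau}$. With $\hat s=-2^{2/3}s$,

$$\omega_{01}=-\frac12\int_{\hat s}^\infty\mathrm{Ai},\qquad \omega_{j,l+2}=l\,\omega_{j,l-1}-s\,\omega_{jl}+2^{-(j+l+1)/3}\mathrm{Ai}^{(j+l)}(\hat s).\tag{19}$$

Equations (13), (18) and (19) give the GSE distribution at every energy in the window. At $s=0$,

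$$P(x|0)\propto x^{-7/2}e^{-1/(6x^3)}\sum_{j=0}^{12}k_jx^{-j},$$

with $k_0=1$, $k_{12}=1/105$, and

$$(k_1,\dots,k_{11})\approx(27.1,\ 144,\ 349,\ 493,\ 456,\ 294,\ 136,\ 45.5,\ 10.9,\ 1.81,\ 0.188).$$

## IV. Finite-size corrections and comparison with numerics

**Proposition 4.** *For every $\beta>0$ and fixed $s$,*

$$P^{(1)}=\mathcal Z^{-1}W_0\,\mathbb E\big[(\mathcal QM_1)(s,Y_0)\big]-c(s)P,$$

*where $c(s)$ makes the integral over $x$ vanish, and*

$$\begin{aligned}\mathcal Q={}&-\frac{\beta}{160x^5}+\frac{3\beta+2}{16x^2}+\frac{\beta s^2}{8x}-\frac s{4x}\partial_y+\frac1{8\beta x}\partial_y^2\\&-\frac1{20}\Big[\frac3\beta\partial_s^2+s^2\partial_s+\frac2\beta y\,\partial_y^2+\Big(\frac4\beta-3-2sy\Big)\partial_y\Big].\end{aligned}\tag{20}$$

*The function $P^{(1)}(\cdot|s)$ is not identically zero, so $\|P_D(\cdot|s)-P(\cdot|s)\|_{L^1}$ has exact order $N^{-2/3}$. If $g+\frac12$ in (3) is replaced by $g+g_0$ with a constant $g_0\ne\frac12$, this distance is at least $cN^{-1/3}$ for some $c>0$ and all large $D$.*

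The proof is in Appendix E. At $D=100$, Ref. [1] fitted shifts of size $0.50$ for the GOE and $0.47$ for the GUE. Both are consistent with the exact value $\frac12$, which depends on neither $\beta$ nor $s$. We have not run new simulations.

## V. Conclusion

Equation (13) gives the edge FS distribution of the Gaussian ensembles for all $\beta>0$. The cubic suppression $e^{-\beta/(24x^3)}$ comes from an elementary factor of the finite-$D$ density. The level correlations enter through one moment, of order $2\beta$, of the stochastic Airy equation. In the variables (3), every finite-size correction is an integer power of $N^{-2/3}$. The expansions are asymptotic, and we make no claim about their convergence or about non-Gaussian Hamiltonians.

## Appendix A: Evolution in the energy

In the appendices $\langle s\rangle=1+|s|$ and $I=[-\pi/2,\pi/2]$. Constants may depend on $\beta$ and on the orders of derivatives, moments and expansions. The dimension $D$ is taken large depending on these.

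We work on the universal cover of the punctured plane, with polar angle $\theta\in\mathbb R$. A function $\Phi(\theta)$ is identified with the homogeneous function $|v|^\alpha\Phi(\theta)$. Each step of (4) has determinant $B_i>0$. We lift it so that it maps $(j\pi-\frac\pi2,j\pi+\frac\pi2)$ into $(j\pi,j\pi+\pi)$, and we start from $\theta=0$. By Sturm's sign count, the vector (6) then has angle $\theta=\arctan(q/p)+\pi\mathcal N_n$. Define

$$\nu^\eta_s(\Phi)=C_D\,\mathbb E\big[|v|^\alpha\Phi(\theta)\big].$$

A *test function of type $z$* is a function on $[-\pi/2,\infty)$ with $\Phi(\theta+\pi)=z\Phi(\theta)$. On such functions $\nu_s^\eta$ acts as a positive measure $\nu_s^{\eta,z}$ on $I$. We have $M_z^\eta(s,y)=\nu_s^{\eta,z}(\Phi_y)$, where on $I$

$$\Phi_y=|y\cos\theta-\sin\theta|^\alpha\quad(z=1),\qquad \Phi_y=(y\cos\theta-\sin\theta)_+^\alpha\quad(z=0).$$

Introduce the operators

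$$\mathsf e=p\,\partial_q,\qquad L_s=\kappa\mathsf e^2+s\,\mathsf e-q\,\partial_p,\qquad R_s=-\tfrac14(\kappa\mathsf e+s)^2\mathsf e .$$

Here $L_s$ is the generator of (11). Writing homogeneous functions as $|p|^\alpha\phi(w)$ with $w=q/p$, we have $\mathsf e=\partial_w$ and $-q\partial_p=w^2\partial_w-\alpha w$.

**Lemma 5.** *For smooth $\Phi(\theta)$ that is bounded with all its derivatives,*

$$\frac d{ds}\nu_s^\eta(\Phi)=\nu_s^\eta\big((L_s+\eta R_s)\Phi\big).\tag{A1}$$

*Proof.* Let $F$ be smooth on the cover, with all Cartesian derivatives bounded by polynomials. We claim that

$$\frac d{dE}\mathbb EF(P_i,Q_i)=\mathbb E(\mathcal L_iF)(P_i,Q_i),\qquad \mathcal L_i=\kappa PQ\,\partial_Q^2+(EQ+iP)\partial_Q-Q\,\partial_P .$$

Both sides vanish for $i=0$. For the induction step, write $a=a_i$, $B=B_i$, $P'=(a-E)P-Q$, and $\Psi(P,Q)=\mathbb EF(P',BP)$. The function $\Psi$ lies in the same class as $F$. We use

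$$\mathbb E[af]=\kappa\,\mathbb E[\partial_af],\qquad \mathbb E[Bf]=\mathbb E[if+\kappa B\,\partial_Bf].$$

With subscripts denoting derivatives of $F$ at $(P',BP)$,

$$(\partial_E+\mathcal L_{i-1})\Psi=\mathbb E[\kappa PQF_{11}-aQF_1-iPF_1-BQF_2]=-\mathbb E[iPF_1+BQF_2],$$

$$\begin{aligned}\mathbb E\,\mathcal L_iF&=\mathbb E[P'(\kappa BPF_{22}+iF_2)+EBPF_2-BPF_1]\\&=\mathbb E[(aP-Q)BF_2-BPF_1]=-\mathbb E[iPF_1+BQF_2].\end{aligned}$$

This proves the claim. The operator $\mathcal L_i$ commutes with dilations, and $(P_i,Q_i)$ is nonzero and has all moments. Radial cutoffs and dominated convergence therefore extend the claim to smooth homogeneous $F$.

Write $F=|P|^\alpha\phi(X)$ with $X=Q/P+E/2$, and include the factor $e^{-E^2/4}$ of (6). The generator becomes

$$\kappa\big(X-\tfrac E2\big)\partial^2+\big(X^2-\tfrac{E^2}4+n+\tfrac12\big)\partial-\alpha X .$$

Now put $U=X+\zeta$. Gaussian integration by parts replaces multiplication by $X$ with $U-\frac\kappa2\partial$. Since $n+\frac12-\frac\kappa2+\frac{\alpha\kappa}2=N$, the result is

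$$(U^2+N)\partial-\alpha U-\tfrac14(\kappa\partial+E)^2\partial .$$

These operator identities extend to $P=0$ by continuity. Substituting $U=N^{1/6}w$ and $E=-2\sqrt N+N^{-1/6}s$ gives (A1). ∎

In the angle variable, $\mathsf e=\cos^2\theta\,\partial_\theta+\alpha\sin\theta\cos\theta$. Integration by parts on $I$ thus produces no boundary terms. For any density $\sigma$,

$$|\sigma(R_s\Phi)|\le C\langle s\rangle^2\|\sigma\|_{C^3(I)}\|\Phi\|_\infty.\tag{A2}$$

## Appendix B: Regularity at finite dimension

Let $\mathfrak m_s=\nu_s^{\eta}(1)$ be the total mass.

**Lemma 6.** *For every $j$ and $|s|\le\eta^{-1/6}$, the measures $\nu^{\eta,z}_s$ have densities with*

$$\|\nu_s^{\eta,z}\|_{C^j(I)}\le C_j\langle s\rangle^{C_j}\,\mathfrak m_s .$$

*Proof.* We use a finite-dimensional form of Malliavin's integration by parts. Put $\epsilon=N^{-1/3}$ and $k=\lfloor1/(\epsilon\langle s\rangle)\rfloor$. The vectors $v_i=(p_i,q_i)=N^{-i/2}(P_i,N^{-1/6}(Q_i-\sqrt NP_i))$ satisfy

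$$p_i=(1+\epsilon X_i)p_{i-1}-\epsilon q_{i-1},\qquad q_i=q_{i-1}+(X_i'-X_i)p_{i-1}.\tag{B1}$$

Here $X_i=\sqrt\epsilon\,a_i-\epsilon s$ and $X_i'=(d_i-1)/\epsilon$, and $d_i=B_i/N$ is the determinant of the step. Up to a deterministic factor, $v$ is obtained from $v_n$ by the shear $q\mapsto q+(\epsilon s/2+\sqrt\epsilon\,\zeta)p$.

Condition on the first $n-k$ steps. Relabel the remaining vectors $v_0,\dots,v_k$, normalize $|v_0|=1$, and let $\varrho$ be the length of the final, sheared vector. In these steps $X_i$ and $X_i'$ have means $O(1/k)$ and $L^r$ norms $O(k^{-1/2})$, for every $r$. The Burkholder and Gronwall inequalities give

$$\big\|\max_{i\le l}|v_i-v_0|\big\|_{L^r}\le C_r\sqrt{l/k},\qquad l\le k.\tag{B2}$$

Call a variable *tame* if each of its moments is bounded by some $C\langle s\rangle^C$. Let $\partial_\lambda$ denote differentiation under the simultaneous shift $a_i\to a_i-\sqrt\epsilon\,\lambda$ of these $k$ entries. The $\lambda$-derivatives of $v_i$ satisfy (B1) with sources of size $\epsilon$ times lower derivatives, so their maxima are tame. Since $d_i=1+\epsilon X_i'$ is gamma distributed with shape of order $N$, the maxima of $(d_1\cdots d_i)^{\pm1}$ are tame. Hence so are $\varrho$ and $1/\varrho$, the latter being at most the norm of the transfer matrix divided by its determinant.

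The Wronskian $\omega_i=p_i\partial_\lambda q_i-q_i\partial_\lambda p_i$ obeys $\omega_i=d_i(\omega_{i-1}+\epsilon p_{i-1}^2)$, and the shear preserves it. Thus

$$\partial_\lambda\theta=\omega_k/\varrho^2,\qquad \omega_k\ge\Sigma\,\min_{i<k}(d_{i+1}\cdots d_k),\qquad\Sigma=\epsilon\sum_{i<k}p_i^2 .$$

We show that $1/\Sigma$ is tame. Let $2\le l\le k$. For every $r$, outside an event of probability $C_r(l/k)^r$, both $|v_i-v_0|$ and $|X_i|$ are at most $1/20$ for all $i\le l$. Then either $|p_0|\ge\frac12$, or $p_i$ is monotone with steps of size at least $\epsilon/2$. In both cases $\Sigma\ge c(\epsilon l)^3$. In addition, (B1) always gives

$$\Sigma\ge\epsilon(p_0^2+p_1^2)\ge c\epsilon^3/(1+X_1^2).$$

Summing over dyadic $l$ yields $\mathbb E\Sigma^{-r}\le C_r(\epsilon k)^{-3r}\le C_r'\langle s\rangle^{3r}$.

The variable $\Xi=-\sqrt\epsilon\sum a_i/\kappa$ and its $\lambda$-derivatives are tame. Gaussian integration by parts gives

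$$\mathbb E[F'(\theta)\,G]=\mathbb E\big[F(\theta)\,(\Xi-\partial_\lambda)(G\varrho^2/\omega_k)\big].$$

Iterating from $G=\varrho^\alpha$ produces only tame weights. Since $1/\varrho$ is tame,

$$|\mathbb E\varrho^\alpha F^{(j)}(\theta)|\le C_j\langle s\rangle^{C_j}\|F\|_\infty\,\mathbb E\varrho^\alpha .$$

Restore $|v_0|^\alpha$ and average over the conditioning. The density of $\nu_s^\eta$ on $\mathbb R$ then satisfies the asserted bound in every $W^{j,1}(\mathbb R)$. The Sobolev inequality on the translates of $I$ finishes the proof. ∎

## Appendix C: The limiting flow

Let $T_{s,u}$ be the fundamental matrix of (11) from time $u$ to time $s$, lifted along its path. Put $\mathcal T_{u,s}\Phi(v)=\mathbb E\Phi(T_{s,u}v)$. Because $dp=-q\,ds$, the angle crosses $\frac\pi2+\pi\mathbb Z$ only upward, so $\mathcal T_{u,s}$ preserves test functions of each type. The matrix has determinant one and all moments. Hence $\mathcal T_{u,s}$ preserves smoothness, and $\partial_u\mathcal T_{u,s}\Phi=-L_u\mathcal T_{u,s}\Phi$ for smooth $\Phi$.

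Fix $z$ and $\vartheta=\min(\alpha,1)/3$. Let $\mathcal B$ be the Banach space of continuous test functions of type $z$ with finite $W^{1,1/(1-\vartheta)}(I)$ norm. It embeds in the Hölder space $C^\vartheta(I)$ and contains $\Phi_y$. Smooth test functions are dense in it.

**Lemma 7.** *There are $s_0<0$ and $0\le h\in C_c^\infty((-\frac\pi2,\frac\pi2))$, and for each $z$ positive functionals $\nu_s$ on $\mathcal B$, such that $\nu_s=\nu_u\mathcal T_{u,s}$ for $u\le s$, $\nu_{s_0}(h)=1$, and the following holds. For $u\le s_0$ put $h_u=\mathcal T_{u,s_0}h$ and $H_u=\|h_u\|_\infty$. For $u>s_0$ put $h_u=0$ and $H_u=1$. Define*

$$G_{u,s}\Phi=1_{u\le s}\,\mathcal T_{u,s}\Phi-\nu_s(\Phi)\,h_u .$$

*Then, for all real $u,s$ and every $\ell$,*

$$\|G_{u,s}\Phi\|_\infty\le C_\ell\frac{\langle s\rangle^{C_\ell}}{\langle u\rangle^{\ell}}\frac{H_u}{H_s}\|\Phi\|_{\mathcal B},\qquad |\nu_s(\Phi)|\le\frac{C\langle s\rangle^C}{H_s}\|\Phi\|_{\mathcal B}.\tag{C1}$$

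*Moreover $H_u\ge c\,e^{\beta|u|^{3/2}}$ for $u\le s_0$, and (12) holds with $\mathcal C_z(u)=h_u(v_u)$ and $M_z(s,y)=\nu_s(\Phi_y)$.*

*Proof.* We use a contraction of transfer operators, in the spirit of Le Page [18].

*Step 1: matrices close to rank one.* Let $A$ be a lifted matrix with $\det A>0$ that maps $[-\pi/2,\infty)$ into itself. Suppose it sends the unit vector of angle $\theta$ to length $\varrho(\theta)$ and angle $\Theta(\theta)$. Put $C_A\Phi=\varrho^\alpha\,\Phi(\Theta)$. Since $\Theta'=\det A/\varrho^2$ and $\Theta(I)$ has length $\pi$, a change of variables gives

$$\|\varrho^\alpha\,\Theta'\,\Phi'(\Theta)\|_{L^{1/(1-\vartheta)}}\le(\det A)^\vartheta\|A\|^{\alpha-2\vartheta}\|\Phi\|_{\mathcal B}.\tag{C2}$$

For some angle $\theta_A$ we have $\varrho\geq\|A\||\cos(\theta-\theta_A)|$, and so

$$|(\varrho^\alpha)'|\le\alpha\|A\|^\alpha\big(1+|\cos(\theta-\theta_A)|^{\alpha-1}\big).$$

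The last factor is integrable to a power larger than $1/(1-\vartheta)$. It follows that $\|C_A\|\le C\|A\|^\alpha$ on $\mathcal B$.

Let $A$ tend to the orthogonal projection onto the direction $-\pi/4$, lifted so that $\Theta(-\pi/4)\to-\pi/4$. On $I$, the angle $\Theta$ tends to $-\pi/4$ for $\theta<\pi/4$ and to $3\pi/4$ for $\theta>\pi/4$. The bound (C2) tends to zero. The function $(\varrho^\alpha)'$ converges in $L^{1/(1-\vartheta)}$ by Vitali's theorem. By Hölder continuity, $\Phi(\Theta)$ converges for each $\theta\neq\pi/4$, uniformly over the unit ball of $\mathcal B$. Therefore $C_A\to\Pi$ in operator norm, where

$$\Pi\Phi=\Phi(-\tfrac\pi4)\,\chi,\qquad\chi=|\cos(\theta+\tfrac\pi4)|^\alpha\,(1_{\theta<\pi/4}+z1_{\theta>\pi/4}).$$

*Step 2: blocks.* Put $u_0=s_0$, $u_{j+1}=u_j-\tau|u_j|^{-1/2}$ and $S_j=\operatorname{diag}(1,|u_j|^{-1/2})$. Define

$$A_j=e^{-\tau}S_jT_{u_j,u_{j+1}}S_{j+1}^{-1},\qquad \mathcal A_j=\mathbb E\,C_{A_j}.$$

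After rescaling $q$ and time, the noise in (11) on this block has size $O(|u_j|^{-3/4})$. For fixed $\tau$, as $s_0\to-\infty$, the matrix $A_j$ therefore converges in every $L^r$, uniformly in $j$, to

$$e^{-\tau}\exp\begin{pmatrix}0&-\tau\\-\tau&0\end{pmatrix}.$$

The lifts converge in probability. As $\tau\to\infty$, this matrix tends to the projection of Step 1. Given $\epsilon_0>0$, we can thus choose $\tau$ large and then $s_0\le-\tau^2$ so that $\|\mathcal A_j-\Pi\|\le\epsilon_0$ for all $j$ and both values of $z$.

*Step 3: contraction.* Fix a smooth bump $\hat h_0\geq0$, supported inside $I$, with $\hat h_0(-\pi/4)=1$. Set

$$h=C_{S_0}\hat h_0,\qquad \hat h_{j+1}=\mathcal A_j\hat h_j,\qquad b_j=\hat h_j(-\pi/4).$$

Let $K_0=\|\hat h_0\|+2\|\chi\|+1$. For small $\epsilon_0$, the estimate $\|\hat h_{j+1}-b_j\chi\|\le\epsilon_0\|\hat h_j\|$ gives by induction

$$\|\hat h_j\|\le K_0b_j,\qquad\tfrac12\le b_{j+1}/b_j\le2 .$$

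Every $\Phi$ can be written as $c\hat h_j+\psi$ with $\Pi\psi=0$. Then $\mathcal A_j\psi=c'\hat h_{j+1}+\psi'$, where $\Pi\psi'=0$ and $|c'|b_{j+1}+\|\psi'\|\le C\epsilon_0\|\psi\|$. For small $\epsilon_0$, the ratio $\|\psi\|/b_j$ is at least halved at each step. The successive coefficients $c,c',\dots$ therefore sum to a functional $\hat\nu_j$ of norm at most $C/b_j$, and

$$\|\mathcal A_{l-1}\cdots\mathcal A_j\Phi-\hat\nu_j(\Phi)\hat h_l\|\le C\,2^{j-l}\,(b_l/b_j)\,\|\Phi\|.$$

This functional is positive, being a limit of positive functionals.

The matrices $S_j^{\pm1}$ and incomplete blocks cost only powers of $\langle u\rangle$. Up to such powers, $H_u$ equals $e^{\alpha\tau j}b_j$ on the $j$th block. Blocks have length at most one. Undoing the rescaling gives a consistent family $\nu_s$ for $s\le s_0$, which satisfies the second bound in (C1) and

$$\|G_{u,s}\Phi\|_\infty\le C\langle u\rangle^C\,2^{-(s-u)}\,(H_u/H_s)\,\|\Phi\|_{\mathcal B},\qquad u\le s\le s_0.\tag{C3}$$

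*Step 4: the remaining assertions.* For $s>s_0$ set $\nu_s=\nu_{s_0}\mathcal T_{s_0,s}$. For $s\ge1$, the quantity $\mathcal E=sp^2+q^2$ obeys

$$d\mathcal E=(1+2\kappa)p^2\,ds+2\sqrt{2\kappa}\,pq\,d\mathcal W .$$

Hence $\frac d{ds}\mathbb E\mathcal E^r\le(C_r/s)\,\mathbb E\mathcal E^r$, which gives

$$\mathbb E\|T_{s,u}\|^\alpha\le C\langle s\rangle^C,\qquad s_0\le u\le s.\tag{C4}$$

Now (C1) follows from (C3), (C4) and $G_{u,s}=0$ for $u>\max(s,s_0)$. Indeed, powers of $\langle u\rangle$ are absorbed by powers of $\langle s\rangle$ if $|u|\le2(|s|+|s_0|)$, and by the exponential decay otherwise.

The lower bound on $H_u$ holds for large $\tau$, because $\tau j\sim\frac23|u_j|^{3/2}$, $b_j\ge2^{-j}$ and $\frac23\alpha>\beta$.

Finally, $\hat h_j\ge b_j/2$ on a fixed neighborhood of $-\pi/4$. Over an incomplete block, the rescaled flow from $v_u$ stays in that neighborhood, with length bounded below, with probability tending to one as $u\to-\infty$. So $h_u(v_u)\ge c\langle u\rangle^{-C}H_u$ for large $|u|$, and (C1) implies (12). ∎

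## Appendix D: Proof of Theorems 1 and 2

We say that $f_\eta$ has an *expansion of order* $r\in\mathbb R$ in a norm if

$$f_\eta=\sum_{0\le i<r}\eta^if^{(i)}+O(\eta^r).$$

Here $\eta$ runs through the values allowed by (3). The next lemma recovers the derivatives lost to $R_s$.

**Lemma 8.** *Suppose $\|f\|\le C\|f\|_-^{1-\xi}\|f\|_+^\xi$, where $0<\xi<1$ and $\|\cdot\|$ is complete. Suppose $f_\eta$ has an expansion of order $r$ in $\|\cdot\|_-$, and $\|f_\eta\|_+=O(\eta^{-1})$. Then $f_\eta$ has an expansion in $\|\cdot\|$ of every order $r'<(1-\xi)r-\xi$.*

*Proof.* The case $r\le0$ is immediate. Otherwise we may take $r'$ non-integer. Let $\pi_l$ be the polynomial of degree less than $r$ that interpolates $f_\eta$ at $\lceil r\rceil$ allowed values in $[2^{-l-1},2^{-l}]$, separated by at least $c2^{-l}$.

On this interval, $f_\eta-\pi_l$ and $\pi_l-\pi_{l+1}$ are $O(2^{-lr})$ in $\|\cdot\|_-$ and $O(2^l)$ in $\|\cdot\|_+$. They are therefore $O(2^{-lr'})$ in $\|\cdot\|$, and the coefficient of $\eta^i$ in $\pi_l-\pi_{l+1}$ is $O(2^{l(i-r')})$. For $i<r'$ the coefficients of $\pi_l$ converge at this rate. For $i>r'$ they are themselves $O(2^{l(i-r')})$. This is the required expansion. ∎

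### 1. A priori bounds

Lemma 5 and the backward equation give, for smooth test functions,

$$\frac d{du}\nu_u^{\eta,z}(\mathcal T_{u,s}\Phi)=\eta\,\nu_u^{\eta,z}(R_u\mathcal T_{u,s}\Phi).\tag{D1}$$

Let $\Lambda=\eta^{-\delta}$ with $0<\delta\le\frac16$. For $-\Lambda\le u\le s\le\Lambda$, take $z=1$ and $F_u=\mathcal T_{u,s}1$. Each matrix $T$ has a unit vector $\hat n$ with $|Tv|\ge\|T\|\,|\hat n\cdot v|$. By Lemma 6, at most half the mass of $\nu_u^{\eta,1}$ lies within $c\langle u\rangle^{-C}$ of the zero of $\hat n\cdot v$. Consequently

$$\nu_u^{\eta,1}(F_u)\ge c\langle u\rangle^{-C}\,\mathfrak m_u\,\|F_u\|_\infty .$$

By (D1), (A2) and Lemma 6, the logarithmic derivative of the left side is $O(\eta\Lambda^C)$. Fix $\delta$ small. Then $\nu_u^{\eta,1}(F_u)$ is within a factor two of $\mathfrak m_s$.

Use this once with $s=s_0$, noting that $h_u\le CF_u$ for either $z$. Use it again with $u=s_0$, together with (C4). Writing $\mathfrak m=\mathfrak m_{s_0}$, we obtain

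$$H_s\,\|\nu_s^{\eta,z}\|_{C^j(I)}\le C_j\langle s\rangle^{C_j}\,\mathfrak m,\qquad|s|\le\Lambda.\tag{D2}$$

### 2. Expansion of the measures

For families $\sigma=(\sigma_s)_{s\in\mathbb R}$ define

$$\|\sigma\|_{j,\ell}=\sup_s\,\langle s\rangle^{-\ell}H_s\|\sigma_s\|_{j}.$$

Here $\|\cdot\|_j$ is the $C^j(I)$ norm for $j\ge0$, and the norm dual to $\mathcal B$ for $j=-1$. A statement holds *at regularity $j$* if it holds in $\|\cdot\|_{j,\ell}$ for some $\ell$. By (A2) and (C1), the operator

$$(\mathcal G\sigma)_s(\Phi)=\int_{\mathbb R}\sigma_u(R_uG_{u,s}\Phi)\,du$$

is bounded from regularity $3$ to regularity $-1$.

Put $\sigma^\eta_s=1_{|s|\le\Lambda}\,\nu_s^{\eta,z}$ and $c_z=\nu_{s_0}^{\eta,z}(h)$. Integrate (D1) from $-\Lambda$ to $s$, and subtract $\nu_s(\Phi)$ times the same identity for $h$ and $s_0$. For $|s|\le\Lambda$ this gives

$$\sigma_s^\eta(\Phi)=c_z\nu_s(\Phi)+\eta(\mathcal G\sigma^\eta)_s(\Phi)+\sigma^\eta_{-\Lambda}(G_{-\Lambda,s}\Phi).$$

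The last term carries an arbitrary negative power of $\Lambda$, by (C1) and (D2). For $|s|>\Lambda$ we may use $1\le\eta^r\langle s\rangle^{r/\delta}$. Hence, for every $r>0$,

$$\sigma^\eta=c_z\nu+\eta\,\mathcal G\sigma^\eta+O(\mathfrak m\,\eta^r)\quad\text{at regularity }-1.\tag{D3}$$

For every $j\geq0$ and $\xi\in(0,1)$ there is $j'$ with

$$\|f\|_j\le C\|f\|_{-1}^{1-\xi}\|f\|_{j'}^\xi.\tag{D4}$$

To see this, test $f$ against one-sided kernels of width $a\le1$ that are supported inside $I$ and reproduce polynomials. This gives $\|f\|_j\le C(a^{-j-2}\|f\|_{-1}+a^{j'-j}\|f\|_{j'})$, and one optimizes over $a$.

Suppose now that

$$c_z\ge\eta\,\mathfrak m.\tag{D5}$$

By (D2), $\sigma^\eta/c_z$ is then $O(\eta^{-1})$ at every regularity. If it has an expansion of order $r$ at regularity $3$, then (D3) gives one of order $r+1$ at regularity $-1$. Lemma 8 and (D4) turn this into an expansion of order $r+\frac12$ at every regularity. Induction from $r=-1$ shows that

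$$\sigma^\eta/c_z=\nu+\eta\,\nu^{(1)}+\eta^2\nu^{(2)}+\cdots\tag{D6}$$

to every order and at every regularity. In particular, $\nu_s$ has a smooth density.

For $z=1$, take $\Phi=1$ and $s=s_0$ in (D3). This gives $\mathfrak m=c_1\nu_{s_0}(1)+O(\eta\mathfrak m)$. So $c_1$ and $\mathfrak m$ are comparable, and (D5) holds.

### 3. Proof of Theorem 1

Equation (8) reads $\rho_D^z=\nu_s^{\eta,z}(\mathcal F_\eta)$, where $\mathcal F_\eta=W_\eta\,\mathbb E\Phi_{Y_\eta}$. Let $\mathcal F^{(i)}$ be the Taylor coefficients of $\mathcal F_\eta$ at $\eta=0$, and let $|s|\le\Lambda$. From (9),

$$\log\frac{W_\eta}{W_0}=\frac{\eta\beta s^2}{8x}-\beta\sum_{i\ge1}\frac{\eta^i}{(2i+3)(2x)^{2i+3}}-\frac{3\beta+2}4\log\Big(1-\frac\eta{4x^2}\Big).\tag{D7}$$

For $x\ge\eta^{1/6}$ this is bounded. Differentiate (D7) and the Gaussian density of $Y_\eta$, whose variance is at least $x/\beta$. Uniformly for $0\le\eta'\le\eta$, we find

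$$\|\partial_{\eta'}^i\mathcal F_{\eta'}\|_\infty\le C_i\,W_0\,\langle s\rangle^{C_i}(1+1/x)^{C_i}(1+x)^\beta .$$

For $x<\eta^{1/6}$, use $-\log(1-t^2)\le2(\operatorname{artanh}t-t)+2$ and $\operatorname{artanh}t-t\ge t^3/3$. They show that $\mathcal F_\eta$ and the $\mathcal F^{(i)}$ are bounded there by $C\langle s\rangle^Cx^{-C}e^{-\beta/(50x^3)}$. The contribution of this region is smaller than every power of $\eta$.

The exponential in $W_0$ is at most $\Omega(s)=\exp(\frac23\beta\max(-s,0)^{3/2})$. At large $x$, the bound on the derivatives decays as $x^{-(\beta+3)/2}$. Taylor's theorem therefore gives

$$\int_0^\infty\Big\|\mathcal F_\eta-\sum_{i<r}\eta^i\mathcal F^{(i)}\Big\|_\infty dx\le C\eta^r\langle s\rangle^C\Omega(s),\qquad\int_0^\infty\|\mathcal F^{(i)}\|_\infty\,dx\le C\langle s\rangle^C\Omega(s).\tag{D8}$$

The second bound holds for all real $s$.

Multiplying (D6) and (D8) expands $\rho_D^1/c_1$ to all orders in $L^1(dx)$, uniformly for $s$ in compact sets. The leading term is $W_0\,\mathbb EM_1(s,Y_0)$. Its integral is bounded below on such sets, because $\mathcal F_0>0$ on $I$ and $\nu_s(1)$ is positive and continuous. Dividing by the integral over $x$ proves Theorem 1. ∎

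### 4. Proof of Theorem 2

We use two published facts, both valid for every $\beta>0$.

* The scaled ground-state energy $s_1$ converges in law [6, Theorem 1.1].
* Let $\bar E_k$ be the $k/D$ quantile of the semicircle law on $[-2\sqrt D,2\sqrt D]$. For each $\xi>0$ there is $c>0$ such that, for large $D$ and all $k$, [19, Theorem 2.4] gives
$$\mathbb P\big(|E_k-\bar E_k|>D^{-1/6+\xi}\min(k,D+1-k)^{-1/3}\big)\le e^{-D^c}.$$

By the second fact, the expected number of levels with $|s_k|\le1$ is $O(D^\xi)$ for every $\xi>0$. By the preceding subsection it is at least a constant times $c_1$. Hence $\mathfrak m\le\eta^{-1/2}$.

By the first fact, $\mathbb P(|s_1|\le S)\ge\frac12$ for some fixed $S$. Equations (D8), (D4), (D3) and (D2) then give

$$\tfrac12\le C\sup_{|s|\le S}\|\nu_s^{\eta,0}\|_0\le C\,(c_0+\eta\mathfrak m)^{3/4}\,\mathfrak m^{1/4}.$$

Thus $c_0\ge c\,\eta^{1/6}$, and (D5) holds for $z=0$.

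The ratio $\Omega(s)/H_s$ is bounded by Lemma 7. So (D6) and (D8) expand $f_\eta=1_{|s|\le\Lambda}\,\rho_D^0/c_0$ to any order in $L^1(\langle s\rangle^{-\ell}ds\,dx)$, with $\ell$ depending on the order. The second fact and the lower bound on $c_0$ show that $f_\eta=O(\eta^{-1})$ in $L^1(\langle s\rangle^{\ell'}ds\,dx)$ for every $\ell'$. Hölder's inequality and Lemma 8 now give an expansion to all orders in unweighted $L^1$.

By the second fact, the mass omitted at $|s|>\Lambda$ is smaller than every power of $\eta$. Since $\rho_D^0$ has mass one, integration gives an expansion of $1/c_0$. Its leading term $\iint W_0\,\mathbb EM_0$ is positive, because $\nu_s(h_s)=1$ for $s\le s_0$ and $\mathcal F_0>0$ inside $I$. Dividing the two expansions proves Theorem 2. ∎

## Appendix E: The first correction

Let $z=1$. Put $\mathsf d=w\partial_w-\beta$ and $\mathcal DX=\partial_sX+[L_s,X]$, and write $\{\,,\}$ for the anticommutator. Direct calculation gives

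$$\mathcal D\mathsf e=-2\mathsf d,\qquad\mathcal D\mathsf d=3\kappa\mathsf e^2+2s\mathsf e-L_s,\qquad\mathcal DL_s=\mathsf e,$$

$$2\mathsf d^2=2\beta(\beta+1)+\{L_s,\mathsf e\}-2\kappa\mathsf e^3-2s\mathsf e^2 .$$

From these,

$$\mathcal D\big(\{\mathsf d,\mathsf e\}+3L_s^2\big)=10\kappa\mathsf e^3+8s\mathsf e^2-4\beta(\beta+1),$$

$$\mathcal D\big(2s\mathsf d+s^2L_s+\mathsf e\big)=6\kappa s\mathsf e^2+5s^2\mathsf e .$$

Hence $\mathcal D\mathcal K=-R_s-\frac{\beta+1}5$, where

$$\mathcal K=\frac\kappa{40}\big(\{\mathsf d,\mathsf e\}+3L_s^2\big)+\frac1{20}\big(2s\mathsf d+s^2L_s+\mathsf e\big).$$

By (A1) and (D6), $\frac d{ds}\nu_s^{(1)}=\nu_s^{(1)}L_s+\nu_sR_s$. So the family

$$\sigma_s=\nu_s^{(1)}+\nu_s\mathcal K+\tfrac{\beta+1}5\,s\,\nu_s$$

solves $\frac d{ds}\sigma_s=\sigma_sL_s$, and it has finite norm at regularity $0$. For $u\le\min(s,s_0)$ we have $\sigma_s(\Phi)-\sigma_{s_0}(h)\nu_s(\Phi)=\sigma_u(G_{u,s}\Phi)$. This tends to zero as $u\to-\infty$, by (C1). Thus $\nu_s^{(1)}$ equals $-\nu_s\mathcal K$ plus a scalar multiple of $\nu_s$.

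The density of $\nu_s$ is smooth and periodic, so we may pair it with the distributional identities $\mathsf e\Phi_y=-\partial_y\Phi_y$ and $\mathsf d\Phi_y=(\beta-y\partial_y)\Phi_y$. We also have

$$\nu_s(L_s\Phi_y)=\partial_sM_1,\qquad \nu_s(L_s^2\Phi_y)=(\partial_s^2+\partial_y)M_1 .$$

Up to a function of $s$ times $M_1$, the quantity $-\nu_s(\mathcal K\Phi_y)$ is therefore the second line of (20) applied to $M_1$. The first line comes from (D7) and from the $\eta$-derivatives of the mean and variance of $Y_\eta$. Normalization absorbs the scalar terms. This proves the formula for $P^{(1)}$.

Now let $x\to0$. Then $\mathbb EM_1(s,Y_0)\sim\mu_0(2x)^{-\alpha}$ and $\|\mathbb E\Phi_{Y_0}\|_\infty=O(x^{-\alpha})$. The $\eta$-derivative of $\mathbb E\Phi_{Y_\eta}$ at $\eta=0$ is $O(x^{-\alpha-2})$. Hence

$$P^{(1)}/P=-\frac{\beta}{160x^5}+O(x^{-2}),$$

so $P^{(1)}\not\equiv0$. Theorem 1 with $r=2$ gives the exact rate.

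Replacing $\frac12$ by $g_0$ translates the density by $a=(g_0-\frac12)N^{-1/3}$. Any probability density satisfies $\|P(\cdot-a)-P\|_{L^1}\ge c|a|$ for small $a$. Indeed, $O(1/|a|)$ such translations move it an $L^1$ distance of at least one, and the triangle inequality applies. This dominates the $O(N^{-2/3})$ error of Theorem 1 and completes the proof of Proposition 4. ∎
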